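# Gaussian Universality in Fixed-Budget Best Arm Identification under a Small Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification with $K$ arms whose reward distributions are unknown and may be heavy-tailed. Kato et al. (2022) showed that, for two Gaussian arms, unknown variances cost nothing as the gap vanishes. We determine the small-gap limit in general: it is exactly the $K$-armed Gaussian problem with known variances. First, the small-gap error exponents of any strategy in any smooth model are attained by a Gaussian strategy. Second, we propose the Gaussian Emulation (GE) strategy, which uses Gaussian strategies as black boxes and attains their exponents up to a factor $1-o(1)$. The guarantee is uniform over all rewards with uniformly integrable squares and variances bounded away from zero. Only the gap between the top two arms has to be small, and the strategy does not know it. Consequently, the sharp minimax constants of Gaussian bandits are also the sharp small-gap constants of nonparametric bandits. Without uniform integrability, the conclusion fails even for two sub-exponential arms.

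## 1 Introduction

In *best arm identification (BAI) with a fixed budget*, an experimenter draws $T$ rewards from $K\ge2$ arms and then names the arm believed to have the largest mean (Audibert et al., 2010). An *instance* $\nu=(\nu_1,\dots,\nu_K)$ lists the reward laws. We write $\mu(\nu)$ and $\sigma(\nu)$ for its vectors of means and standard deviations. A *bandit model* $\mathcal M$ is a set of instances.

Let $\Theta\subset\mathbb R^K$ be the set of vectors with a unique largest coordinate. For $\mu\in\Theta$, let $a^*(\mu)$ be the best arm. The *gap* $\Delta(\mu)$ is the difference between the two largest coordinates. We denote by $\nu^{\mu,s}$ the Gaussian instance with means $\mu$ and standard deviations $s$, and by $\mathbb P_{\mu,s}$ its probability law.

For each $T$, a *strategy* has a sampling rule and a recommendation $\hat a_T$. It may randomize, and it may leave part of the budget unused. Let $N_a$ be the number of draws of arm $a$. Performance is measured by the *error exponent*
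$$
\mathcal E(\nu)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\nu\big(\hat a_T\ne a^*(\mu(\nu))\big).
$$
As usual, "lower bound" and "upper bound" refer to the error probability, so a lower bound caps the exponent.

Sharp results on this exponent concern small parametric models. For two Gaussian arms with known variances, the Neyman allocation attains the optimal exponent $\Delta^2/(2(\sigma_1+\sigma_2)^2)$ (Glynn and Juneja, 2004; Kaufmann et al., 2016). For $K$ Gaussian or Bernoulli arms, Komiyama et al. (2022) characterize minimax constants through a game.

Kato et al. (2022) proposed letting the gap tend to zero after $T\to\infty$. They showed that the two-armed Gaussian exponent then survives estimation of the variances. They also suggested two extensions to $K$ arms, one with a small top gap and one with all gaps small. This raises a basic question: which difficulties does a small gap remove, and which remain?

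Our main contribution is an answer for every $K$ and for nonparametric rewards. A small gap removes the unknown variances and the unknown shapes of the distributions, and it removes nothing else. More precisely, let $G(\mu,\sigma)$ be a target exponent satisfying the regularity conditions of Definition 3.1. Corollary 4.2 states:

> One strategy achieves $\mathcal E(\nu)\ge(1-o(1))\,G(\mu(\nu),\sigma(\nu))$ uniformly as $\Delta\to0$ if and only if, for every $s$, the function $G(\cdot,s)$ is attainable in the Gaussian bandit with known standard deviations $s$.

Table 1 compares this with earlier results.

**Table 1: Sharp results on the error exponent.**

| | Arms | Rewards | Object studied |
|---|---|---|---|
| Kaufmann et al. (2016) | 2 | Gaussian, known variances | optimal exponent |
| Kato et al. (2022) | 2 | Gaussian, unknown variances | optimal exponent (small gap) |
| Komiyama et al. (2022) | $K$ | Bernoulli, or Gaussian with known variance | minimax constants |
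| Kato (2024) | $K$ | families parameterized by the mean | one worst-case criterion (small gap) |
| This paper | $K$ | nonparametric, heavy tails allowed | all regular targets (small gap) |

The central limit theorem does not give such a result, because its approximation error is far larger than the probabilities at stake. Two further obstacles arise because one strategy must serve all small gaps.

First, a pilot sample of size $o(T)$ is misleading too often, whereas a pilot of linear size appears to waste a fixed part of the budget. We prove that a small linear pilot is free.

Second, a burst of about $\Delta^2T$ atypical rewards has probability $e^{-O(\Delta^2T)}$. Such bursts matter however small $\Delta$ is, and their probability depends on the whole distribution. We neutralize them by shrinking block estimates.

**Organization.** Section 2 gives the lower bound. Section 3 defines the GE strategy, and Section 4 proves its optimality. Section 5 gives applications. Section 6 discusses the assumptions and related work. The remaining proofs are in the appendices.

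## 2 Lower bound

We work under the following condition on the model.

**Assumption 2.1.** There are a known constant $\underline\sigma>0$ and a known nonincreasing function $\rho:[0,\infty)\to(0,\infty)$, with $\rho(M)\to0$ as $M\to\infty$, such that every reward law $p$ occurring in $\mathcal M$ satisfies
$$
\sigma(p)\ge\underline\sigma,\qquad \mathbb E_p\big[X^2\mathbf 1\{|X|\ge M\}\big]\le\rho(M)\quad\text{for all }M\ge0 .
$$

A bound on any moment of order greater than two provides such a $\rho$. Let $\mathcal D$ be the set of all laws satisfying these two inequalities. Put $\bar\sigma=\sqrt{\rho(0)}$ and
$$
\mathcal S=\{\sigma(\nu):\nu\in\mathcal M\}\subset[\underline\sigma,\bar\sigma]^K .
$$

We compare $\mathcal M$ with the Gaussian problem. Let $\mathcal G(s)$ be the set of functions $G:\Theta\to[0,\infty]$ for which some strategy, which may depend on $s$, satisfies
$$
\mathcal E(\nu^{\mu,s})\ge G(\mu)\quad\text{for every }\mu\in\Theta .
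$$

**Definition 2.2.** A *tie* is an instance $q$ whose arms have a common mean $\mu_0$. A *local family* at $q$ with scale $s\in(0,\infty)^K$ consists of laws $q_{a,t}$, for $t$ near $0$, such that:

- $q_{a,0}=q_a$, and $q_{a,t}$ has mean $\mu_0+t+o(t)$;
- $t\mapsto q_{a,t}$ is differentiable in quadratic mean at $0$, with Fisher information $1/s_a^2$.

We write $q_u=(q_{1,u_1},\dots,q_{K,u_K})$. The tie is *regular* if it has a local family with scale $\sigma(q)$ such that $q_u\in\mathcal M$ for all small $u$ and $\sigma(q_u)\to\sigma(q)$.

Exponential tilts, parameterized by the mean, form a local family with scale $\sigma(q)$. For heavy-tailed $q_a$, one can instead use densities proportional to $1+\tanh(t(x-\mu_0)/\sigma_a^2)$ with respect to $q_a$ (van der Vaart, 1998, Example 25.16).

**Theorem 2.3 (Gaussian representation).** Fix any strategy and any local family with scale $s$. Then the function
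$$
h\mapsto\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-2}\,\mathcal E(q_{\varepsilon h}),\qquad h\in\Theta,
$$
belongs to $\mathcal G(s)$.

The proof is in Appendix B. It needs neither Assumption 2.1 nor consistency, and the strategy may know the local family.

One Gaussian strategy reproduces the exponents in all directions $h$ simultaneously. Therefore every trade-off between instances in the Gaussian problem persists under a small gap, however that trade-off was proved.

## 3 Proposed strategy: the GE strategy

The strategy converts real rewards into synthetic ones and passes them to a Gaussian strategy. We write $[x]_M=\max\{-M,\min\{x,M\}\}$ and use the maximum norm on $\mathbb R^K$.

### 3.1 Target exponents and the pilot sample

**Definition 3.1.** A *benchmark* is a function $G:\Theta\times\mathcal S\to(0,\infty)$ with the following properties.

- **(B1)** $G(\mu,s)\ge g\Delta(\mu)^2$ for some constant $g>0$.
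- **(B2)** $G$ is continuous in $\mu$. Moreover, $G(\mu,s')/G(\mu,s)\to1$ as $\|s'-s\|\to0$, uniformly in $\mu$ and $s$.
- **(B3)** $G(c\mu+b\mathbf 1,s)=c^2G(\mu,s)$ for all $c>0$ and $b\in\mathbb R$.

A benchmark is *attainable under a small gap* if some strategy satisfies
$$
\lim_{\Delta_0\downarrow0}\ \inf_{\nu\in\mathcal M:\ 0<\Delta(\mu(\nu))\le\Delta_0}\ \frac{\mathcal E(\nu)}{G(\mu(\nu),\sigma(\nu))}\ge1 .
$$

Condition (B1) says that $G$ is at least a fixed fraction of the exponent of uniform sampling. Condition (B3) is the scaling shared by the usual gap-based complexity measures. No assumption is made on the strategies that attain $G$.

Fix a benchmark with $G(\cdot,s)\in\mathcal G(s)$ for all $s\in\mathcal S$. Set
$$
c_0=\min\{1,g\underline\sigma^2/2\},\qquad \eta=c_0/(K+2).
$$

**Lemma 3.2 (A linear pilot is free).** For each $s\in\mathcal S$, some strategy $\pi_s$ attains $G(\cdot,s)$ in the Gaussian problem and satisfies
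$$
\sum_{a=1}^K\max\{N_a,\lceil\eta T\rceil\}\le T \tag{1}
$$
on every reward sequence, for all $T$ above a threshold that does not depend on $s$.

Thus $\lceil\eta T\rceil$ rewards of every arm can be drawn in advance, even if $\pi_s$ never requests them. The reason is that a strategy satisfying (B1) can neglect an arm only if it is going to recommend that arm. The proof is in Appendix C.

We will select $s$ from a finite set. Let $\mathcal S_k\subset\mathcal S$ be a finite $1/k$-net of $\mathcal S$, and let $\mu^1,\mu^2,\dots$ be dense in $\Theta$. Choose $T_1<T_2<\cdots$ such that, under $\pi_s$,
$$
\mathbb P_{\mu^i,s}\big(\hat a_T\ne a^*(\mu^i)\big)\le e^{-T(G(\mu^i,s)-1/k)}
\quad\text{for }T\ge T_k,\ s\in\mathcal S_k,\ i\le k. \tag{2}
$$
Put $k(T)=\max\{k:T_k\le T\}$.

### 3.2 Estimators of the mean and the standard deviation

Choose $M_0\ge1$ with $\rho(M_0)\le1/4$, and put
$$
M_j=2^jM_0,\qquad \rho_j=\rho(M_j),\qquad t_j=\sqrt{\rho_j}/M_j .
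$$
Given rewards $X_1,\dots,X_n$, let $\bar X_j=n^{-1}\sum_l[X_l]_{M_j}$. Define
$$
\hat\mu_n=\bar X_0+\sum_{j\ge0}\big[\bar X_{j+1}-\bar X_j\big]_{t_j},\qquad
\hat v_n=\inf_{j\ge0}\Big\{\frac1n\sum_{l=1}^n[X_l]_{M_j}^2+\rho_j\Big\},
$$
and $\hat\sigma_n=\sqrt{\max\{\hat v_n-\hat\mu_n^2,0\}}$.

**Lemma 3.3.** There is an odd, nondecreasing, 1-Lipschitz function $\phi$, depending only on $\underline\sigma$ and $\rho$, such that $\phi(x)/x\to1$ as $x\to0$ and, for every $p\in\mathcal D$,
$$
\mathbb E_p\exp\Big(\frac{n\,\phi(\hat\mu_n-\mu(p))^2}{2\sigma(p)^2}\Big)=e^{o(n)}. \tag{3}
$$
Moreover, for each $\kappa>0$ there is $r(\kappa)>0$ such that, for every $p\in\mathcal D$,
$$
\mathbb P_p\big(|\hat\sigma_n-\sigma(p)|>\kappa\big)\le e^{-r(\kappa)n+o(n)}. \tag{4}
$$

The proof is in Appendix D.

### 3.3 Sampling and recommendation rules

For a large budget $T$, let
$$
B=\lceil\sqrt T\rceil,\qquad n=\lceil T/B\rceil,\qquad T'=T-Kn,\qquad m=\lceil\eta T'\rceil .
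$$
Block $i$ of arm $a$ consists of the rewards of that arm numbered $(i-1)n+1,\dots,in$. In particular, the pilot rewards are reused in the blocks.

**Algorithm 1 (GE strategy).**

1. Draw every arm $m$ times. Apply the estimators of Section 3.2 to obtain $\tilde\mu_a$ and $\tilde\sigma_a$. Let $\hat s$ be a point of $\mathcal S_{k(T')}$ nearest to $\tilde\sigma$.
2. Run $\pi_{\hat s}$ with budget $T'$ on synthetic rewards. Whenever it requests arm $a$ and no synthetic reward of that arm is left, do the following.
   - Draw any missing rewards of the next block $i$ of arm $a$. Let $U_{a,i}$ be the value of $\hat\mu_n$ on that block.
   - Set $V_{a,i}=\tilde\mu_a+\phi(U_{a,i}-\tilde\mu_a)$.
   - Generate fresh independent standard normal variables $\xi_1,\dots,\xi_n$, with average $\bar\xi$. Create the $n$ synthetic rewards
   $$
   V_{a,i}+\hat s_a\big(\xi_l-(1-1/B)\bar\xi\big),\qquad l=1,\dots,n. \tag{5}
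   $$
3. Recommend the arm that $\pi_{\hat s}$ recommends.

If $\pi_{\hat s}$ requests arm $a$ a total of $N_a$ times, the algorithm draws that arm at most $\max\{N_a,m\}+n$ times. By (1), it uses at most $T'+Kn=T$ real rewards. It opens at most $B$ blocks of each arm.

**Remark (The two modifications).** The map $\phi$ is nearly the identity on small deviations. It shrinks large deviations until their probabilities are dominated by Gaussian ones. The factor $1-1/B$ in (5) leaves a little noise in each synthetic block mean, so the behavior of $\pi_s$ on sets of negligible volume cannot affect the exponent.

## 4 Asymptotic optimality of the GE strategy

**Theorem 4.1 (Upper bound of the GE strategy).** Suppose that Assumption 2.1 holds. Let $G$ be a benchmark with $G(\cdot,s)\in\mathcal G(s)$ for all $s\in\mathcal S$. For every $\delta\in(0,1)$ there is $\gamma_\delta>0$ such that the GE strategy satisfies
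$$
\mathcal E(\nu)\ge(1-\delta)\min\big\{G(\mu(\nu),\sigma(\nu)),\ \gamma_\delta\big\}
$$
for every $\nu\in\mathcal M$ with a unique best arm.

The strategy does not depend on $\delta$. Its exponent is positive at every gap. The proof does not use (B3).

Call $\mathcal M$ *rich* if every $s\in\mathcal S$ equals $\sigma(q)$ for some regular tie $q$. The following choices of reward laws give rich models that satisfy Assumption 2.1:

- all Gaussian laws with $|\mu|\le C$ and standard deviation in a compact subinterval of $(0,\infty)$;
- all laws on $[0,1]$ with $\sigma>\underline\sigma$;
- all laws with $\mathbb E|X|^{2+\alpha}\le C$ and $\sigma>\underline\sigma$, where $\alpha>0$.

For richness in the last two cases, give arm $a$ two atoms at distance $s_a$ from $1/2$ or from $0$, respectively, and vary their weights.

**Corollary 4.2 (Gaussian universality).** Let $\mathcal M$ be rich and satisfy Assumption 2.1. A benchmark $G$ is attainable under a small gap if and only if $G(\cdot,s)\in\mathcal G(s)$ for every $s\in\mathcal S$. In that case, the GE strategy attains it.

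*Proof.* Suppose that $G(\cdot,s)\in\mathcal G(s)$ for all $s$. Raising the second-best Gaussian mean just above the best one and applying (10) in Appendix A gives
$$
G(\mu,s)\le\Delta(\mu)^2/(2\underline\sigma^2). \tag{6}
$$
Hence $G\le\gamma_\delta$ at all sufficiently small gaps, and Theorem 4.1 gives attainability.

Conversely, suppose that $G$ is attainable. Take a regular tie $q$ with $\sigma(q)=s$. By (B2) and (B3),
$$
\varepsilon^{-2}G\big(\mu(q_{\varepsilon h}),\sigma(q_{\varepsilon h})\big)\to G(h,s).
$$
The function in Theorem 2.3 is therefore at least $G(\cdot,s)$. ∎

The rest of this section proves Theorem 4.1.

### 4.1 Change of measure for synthetic rewards

**Lemma 4.3.** Fix $\mu\in\Theta$, a scale $s$, numbers $v_{a,i}$ for $a\le K$ and $i\le B$, and a strategy with budget at most $nB$. Let $P$ be its error probability under $\nu^{\mu,s}$. Feed it the rewards (5) with $V=v$ and $\hat s=s$. For every $\beta\in(0,1]$, the probability that it does not recommend $a^*(\mu)$ is at most
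$$
B^{KB}\,P^\beta\exp\Big(\frac{\beta L}{1-B^{-2}}\Big),\qquad
L=\sum_{a,i}\frac{n(v_{a,i}-\mu_a)^2}{2s_a^2}.
$$

*Proof.* Compare a synthetic block with $n$ independent rewards from $\mathrm N(\mu_a,s_a^2)$. In both blocks, the deviations from the block mean are independent of that mean, and they have the same law. The two block means have laws
$$
\mathrm N\big(v_{a,i},\,s_a^2/(nB^2)\big)\quad\text{and}\quad\mathrm N\big(\mu_a,\,s_a^2/n\big).
$$
For real $v$,
$$
\max_y\big\{(y-\mu_a)^2-B^2(y-v)^2\big\}=\frac{(v-\mu_a)^2}{1-B^{-2}}.
$$
So the density ratio of the two full reward tables is at most $B^{KB}\exp(L/(1-B^{-2}))$. The probability in question is at most $P$ times this quantity. Finally, use $\min\{1,x\}\le x^\beta$. ∎

### 4.2 Gaussian approximation under a small gap

*Proof of Theorem 4.1.* Fix $\delta\in(0,1/2]$.

**Step 1: constants.** By (B2), there is $\kappa>0$ such that any $s,\sigma\in\mathcal S$ with $\|s-\sigma\|\le\kappa$ satisfy
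$$
\sigma_a^2\le(1+\delta)s_a^2\ \text{ for all }a,\qquad G(\cdot,s)\ge(1-\delta)G(\cdot,\sigma). \tag{7}
$$
Choose $x_0>0$ with $\phi(x)\ge(1-\delta/3)x$ on $[0,2x_0]$, and put $d_0=\delta\phi(x_0)/2\le x_0$. We claim that
$$
|\phi(u-z)+z|\le(1+\delta)|\phi(u)|+\delta|z|\quad\text{for all }u\in\mathbb R,\ |z|\le d_0. \tag{8}
$$
If $|u|\le x_0$, the left side is at most $|u|+(\delta/3)(|u|+|z|)$, and $|u|\le|\phi(u)|/(1-\delta/3)$. This gives (8). If $|u|>x_0$, the left side is at most $|\phi(u)|+2|z|\le(1+\delta)|\phi(u)|$.

Choose $\gamma_\delta>0$ such that
$$
\gamma_\delta\le\eta\,r(\kappa/3),\qquad 2\bar\sigma\sqrt{\gamma_\delta/\eta}\le d_0 .
$$
None of these choices depends on the instance. Now fix $\nu$, write $\mu=\mu(\nu)$ and $\sigma=\sigma(\nu)$, and put
$$
\gamma=\min\{G(\mu,\sigma),\gamma_\delta\},\qquad d=2\bar\sigma\sqrt{\gamma/\eta}.
$$

**Step 2: the pilot.** Let
$$
\mathcal A=\{\|\tilde\mu-\mu\|\le d,\ \|\hat s-\sigma\|\le\kappa\}.
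$$
We have $m/T\to\eta$ and $\phi(d)^2\ge d^2/2$. By (3) and Markov's inequality, the first condition fails with probability at most $e^{-\gamma T+o(T)}$. Since $\|\hat s-\sigma\|\le2\|\tilde\sigma-\sigma\|+1/k(T')$, inequality (4) gives the same bound for the second. Hence
$$
\mathbb P_\nu(\mathcal A^c)\le e^{-\gamma T+o(T)}.
$$

**Step 3: the Gaussian error probability.** Let $P_T$ be the largest error probability of $\pi_s$ under $\nu^{\mu,s}$, with budget $T'$, over all $s\in\mathcal S_{k(T')}$ with $\|s-\sigma\|\le\kappa$. Take $\theta\in(0,1)$ and a point $\mu^i$ with the same best arm as $\mu$. Lemma A.1, (2) and (7) give
$$
\liminf_{T\to\infty}-\frac1T\log P_T\ge(1-\theta)(1-\delta)G(\mu^i,\sigma)-\frac{K\|\mu-\mu^i\|^2}{2\theta\underline\sigma^2}.
$$
Letting $\mu^i\to\mu$ and then $\theta\to0$ yields
$$
P_T\le e^{-(1-\delta)\gamma T+o(T)}. \tag{9}
$$

**Step 4: the blocks.** Generate all $B$ blocks of every arm in advance, whether or not they are opened. Put
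$$
W=\sum_{a,i}\frac{n\,\phi(U_{a,i}-\mu_a)^2}{2\sigma_a^2}.
$$
The variables $U_{a,i}$ are independent, so (3) gives $\mathbb E_\nu e^W=e^{B\,o(n)}=e^{o(T)}$.

On $\mathcal A$, apply (8) with $u=U_{a,i}-\mu_a$ and $z=\tilde\mu_a-\mu_a$. The inequality $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$ then gives
$$
(V_{a,i}-\mu_a)^2\le(1+\delta)^3\phi(U_{a,i}-\mu_a)^2+2\delta d^2 .
$$
By (7), the quantity $L$ of Lemma 4.3, evaluated at $V$ and $\hat s$, satisfies
$$
L\le(1+\delta)^4W+C_0\delta\gamma\,nB,\qquad C_0=\frac{4K\bar\sigma^2}{\eta\underline\sigma^2}.
$$

**Step 5: conclusion.** Condition on all real rewards. This fixes $V$, $\hat s$ and the occurrence of $\mathcal A$. Apply Lemma 4.3 with $\beta=(1+\delta)^{-5}$. For large $T$ we have $(1-B^{-2})^{-1}\le1+\delta$, so
$$
\mathbb P_\nu\big(\hat a_T\ne a^*(\mu),\ \mathcal A\big)\le B^{KB}\,P_T^\beta\,e^{C_0\delta\gamma nB}\,\mathbb E_\nu e^W .
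$$
Here $B^{KB}=e^{o(T)}$ and $nB/T\to1$. Combining this with Step 2 and (9), we obtain
$$
\mathcal E(\nu)\ge\big(\beta(1-\delta)-C_0\delta\big)\gamma\ge\big(1-(6+C_0)\delta\big)\gamma .
$$
The constant $C_0$ does not depend on $\delta$ or $\nu$. Replacing $\delta$ by $\delta/(6+C_0)$ proves the theorem. ∎

## 5 Applications

In the first three corollaries, $\mathcal M$ is rich and satisfies Assumption 2.1. The proofs are in Appendix E.

**Corollary 5.1 (Two arms).** For $K=2$, the benchmark $\Delta^2/(2(s_1+s_2)^2)$ is attainable under a small gap. It is at least as large as every other attainable benchmark.

For Gaussian rewards, this recovers the small-gap optimality result of Kato et al. (2022), with a different strategy. It also covers rewards with polynomial tails, whose sample means do not concentrate exponentially at all.

For more arms, one usually compares the exponent with a complexity measure. Let $H$ be a benchmark with $H\le C\Delta^2$ for some $C$. An example is
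$$
H(\mu,s)=\Big(\sum_{a\ne a^*}\frac{s_{a^*}^2+s_a^2}{(\mu_{a^*}-\mu_a)^2}\Big)^{-1}.
$$
Define the Gaussian minimax constant
$$
R(s)=\sup\{c:\ cH(\cdot,s)\in\mathcal G(s)\}.
$$
For a common variance, this is the constant characterized by Komiyama et al. (2022).

**Corollary 5.2 (Minimax constants are universal).** The function $R(s)H(\mu,s)$ is a benchmark and is attainable under a small gap. Conversely, at every regular tie $q$, every strategy satisfies
$$
\inf_{h\in\Theta}\ \liminf_{\varepsilon\downarrow0}\ \frac{\mathcal E(q_{\varepsilon h})}{H(\mu(q_{\varepsilon h}),\sigma(q_{\varepsilon h}))}\le R(\sigma(q)).
$$

Thus a single strategy is locally minimax, with the exact constant, at all regular ties.

Next, consider allocations that depend only on the variances. Let $w(s)$ be a probability vector that is uniformly continuous in $s$ and has coordinates bounded away from zero. Its Gaussian exponent is
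$$
G_w(\mu,s)=\min_{a\ne a^*}\frac{(\mu_{a^*}-\mu_a)^2}{2\big(s_{a^*}^2/w_{a^*}(s)+s_a^2/w_a(s)\big)}.
$$

**Corollary 5.3 (Three or more arms).** Let $K\ge3$.

1. For every such $w$, there is $c>0$ such that $(1+c)G_w$ is attainable under a small gap.
2. There is no largest attainable benchmark.

The Gaussian phenomena behind these statements are due to Imbens et al. (2025) for part 1, and to Degenne (2023) and Goldberger (2026) for part 2. Universality shows that both survive under a small gap in nonparametric models. In particular, the uniform optimality of the Neyman allocation has no analogue for $K\ge3$.

Lemma 4.3 also gives a reduction that needs no small gap.

**Corollary 5.4 (Known variance proxies).** For every $G\in\mathcal G(s)$, one strategy satisfies $\mathcal E(\nu)\ge G(\mu(\nu))$ at every instance with a unique best arm such that
$$
\mathbb E_{\nu_a}e^{\lambda(X-\mu_a)}\le e^{\lambda^2s_a^2/2}\quad\text{for all }a\text{ and all }\lambda\in\mathbb R .
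$$

## 6 Discussion and related work

### 6.1 The role of the tail assumption

Bounds on the means and variances cannot replace the function $\rho$, even if every law has exponential tails.

**Proposition 6.1.** Let $K=2$. Allow all laws that have a moment generating function near zero, mean in $(-1,1)$, and standard deviation in $(1/2,10)$. Let $q_u$ denote exponential tilts. No strategy satisfies
$$
\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}\mathcal E(q_{\varepsilon h})\ge\frac{(h_1-h_2)^2}{2(\sigma(q_1)+\sigma(q_2))^2}
$$
for all ties $q=(q_1,q_2)$ and all $h\in\Theta$.

The proof, in Appendix F, uses the fact that rare outliers can inflate a variance at almost no cost in likelihood. Glynn and Juneja (2015) give related impossibility results when no moment bounds are known. Li and Wan (2026) show that, with unrestricted Gaussian variances, consistently tracking the rate-optimal allocation forces a zero exponent.

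The small gap is also needed. At fixed gaps, two Bernoulli arms behave differently from two Gaussian arms (Degenne, 2023; Wang et al., 2024).

### 6.2 Relation to limit experiments

When gaps are of order $T^{-1/2}$, adaptive experiments have Gaussian limits in the sense of Le Cam (1986); see Hirano and Porter (2023) and Adusumilli (2025). Kato et al. (2022) stress that this theory does not describe error exponents at a fixed instance. Corollary 4.2 shows that their order of limits nevertheless leads to the Gaussian bandit.

For non-adaptive inference, local large deviation efficiency goes back to Bahadur (1960). Puhalskii and Spokoiny (1998) develop a large deviation analogue of Le Cam's theory.

### 6.3 Other related work and remaining problems

Barrier et al. (2023) give upper and lower bounds for nonparametric fixed-budget BAI, which do not match in general.

Several of our tools have precedents. Serving stored samples to another strategy follows the delayed tracking of Komiyama et al. (2022). Coupling block sums with normal variables is a standard device in the comparison of experiments. Truncated means were used in heavy-tailed bandits by Bubeck et al. (2013). Catoni (2012) obtained the sharp Gaussian constant for mean estimation, and Devroye et al. (2016) studied estimators that work at many confidence levels at once. Lemma 3.3 is a result of that kind for exponentially small levels.

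We do not compute $\mathcal G(s)$ for $K\ge3$. Our results reduce the small-gap problem to that Gaussian question. They are also asymptotic, with $T\to\infty$ taken first, and we make no claim about performance at moderate budgets.

## 7 Conclusion

Under a small gap, fixed-budget BAI with unknown nonparametric rewards has the same attainable benchmarks as Gaussian BAI with known variances. This holds for every number of arms, and the only tail condition is uniform integrability of the squared rewards. Gaussian lower bounds transfer through Theorem 2.3, and Gaussian strategies transfer through the GE strategy.

## Appendix A: Preliminaries

We realize every experiment on a table of independent rewards. The $j$th draw of arm $a$ returns entry $j$ of row $a$.

**Transportation inequality** (Kaufmann et al., 2016, Lemma 1). If $\nu_a$ and $\nu'_a$ are mutually absolutely continuous for all $a$, then every event $E$ of the experiment satisfies
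$$
\sum_a\mathbb E_{\nu'}[N_a]\,\mathrm{KL}(\nu'_a,\nu_a)\ge\mathbb P_{\nu'}(E)\log\frac1{\mathbb P_\nu(E)}-\log2 .
$$
Suppose that these divergences are finite, that the two best arms differ, and that the error probability under $\nu'$ tends to zero. Then every limit point $v$ of $(\mathbb E_{\nu'}[N_a]/T)_a$ satisfies
$$
\mathcal E(\nu)\le\sum_av_a\,\mathrm{KL}(\nu'_a,\nu_a). \tag{10}
$$

**Bernstein's inequality.** Let $\bar Z$ be the average of $n$ independent centered variables, each bounded by $b$ and with variance at most $v$. Then
$$
\mathbb P(|\bar Z|\ge y)\le2\exp\Big(-\frac{ny^2}{2v+2by/3}\Big).
$$

**Lemma A.1 (Gaussian shift).** Let $E$ be an event of the experiment on which $N_a\le n_a$ for all $a$. For $\theta\in(0,1)$,
$$
\mathbb P_{\mu,s}(E)\le\mathbb P_{\mu',s}(E)^{1-\theta}e^{(1/\theta-1)D},\qquad D=\sum_a\frac{n_a(\mu_a-\mu'_a)^2}{2s_a^2}.
$$

*Proof.* We may take the $n_a$ to be integers. The event $E$ depends only on the internal randomness and on the first $n_a$ entries of each row. The likelihood ratio $\Lambda$ of these entries satisfies $\mathbb E_{\mu',s}\Lambda^\alpha=e^{\alpha(\alpha-1)D}$. Apply Hölder's inequality to $\mathbb E_{\mu',s}[\Lambda\mathbf 1_E]$ with $\alpha=1/\theta$. ∎

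**Lemma A.2 (Finite sets suffice).** Let $G:\Theta\to[0,\infty]$. Suppose that, for every finite $F\subset\Theta$ and all real numbers $\gamma_h<G(h)$, some strategy has $\mathcal E(\nu^{h,s})\ge\gamma_h$ for all $h\in F$. Then $G\in\mathcal G(s)$.

*Proof.* Choose $h^1,h^2,\dots$ such that the points $(h^i,G(h^i))$ are dense in the graph of $G$. For each $k$, there is a strategy whose error probability at every $h^i$ with $i\le k$ is at most
$$
\exp\big(-T(\min\{G(h^i),k\}-1/k)\big)
$$
for all $T\ge\tau_k$. Take $\tau_k$ strictly increasing, and use the $k$th strategy when $\tau_k\le T<\tau_{k+1}$. The combined strategy has exponent at least $G(h^i)$ at every $h^i$.

For any $h\in\Theta$, take a sequence of these points with $(h^i,G(h^i))\to(h,G(h))$. Eventually $h^i$ and $h$ have the same best arm. Lemma A.1 then gives
$$
\mathcal E(\nu^{h,s})\ge(1-\theta)G(h^i)-\sum_a\frac{(h_a-h^i_a)^2}{2\theta s_a^2}.
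$$
Pass to the limit along the sequence, and then let $\theta\to0$. ∎

## Appendix B: Proof of Theorem 2.3

We simulate the local family from Gaussian rewards. First consider one arm and drop its index.

Differentiability in quadratic mean means the following. The part of $q_t$ that is singular to $q$ has mass $o(t^2)$. The square root of the density of the remaining part equals $1+t\dot\ell/2+o(t)$ in $L^2(q)$. The score $\dot\ell$ has mean $0$ and variance $1/s^2$. Finite products inherit this property, and their scores add.

**Lemma B.1.** Let $F\subset\mathbb R$ be finite, $\alpha\ge2$ and $\delta>0$. For all large $n$, and then all small $\varepsilon$, there is a Markov kernel from $\mathbb R$ to $\mathbb R^n$ with the following property. For each $h\in F$, it maps $\mathrm N(\varepsilon h,s^2/n)$ to a law having a density $\lambda_h$ with respect to $q_{\varepsilon h}^{\otimes n}$, and
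$$
\int\lambda_h^\alpha\,dq_{\varepsilon h}^{\otimes n}\le e^{\delta n\varepsilon^2}.
$$

*Proof.* Let $X$ have law $Q=q^{\otimes n}$, and put $Z=sn^{-1/2}\sum_l\dot\ell(X_l)$. This variable has variance one and converges in law to a standard normal. Hence $X$ can be coupled with a standard normal $\xi$ so that
$$
\omega_n=\mathbb E(Z-\xi)^2\to0\quad\text{as }n\to\infty .
$$
Fix $n$. All limits below are as $\varepsilon\to0$.

Given an input $y$, draw $X$ from its conditional law given $\xi=\sqrt n\,y/s$. Put $b_h=h\sqrt n/s$. If the input has law $\mathrm N(\varepsilon h,s^2/n)$, the output has $Q$-density
$$
f_h=\mathbb E\big[\exp(\varepsilon b_h\xi-\varepsilon^2b_h^2/2)\mid X\big].
$$
Let $r_h$ be the density of the absolutely continuous part of $q_{\varepsilon h}^{\otimes n}$. In $L^2(Q)$,
$$
\frac{f_h-1}{\varepsilon}\to b_h\,\mathbb E[\xi\mid X],\qquad \frac{\sqrt{r_h}-1}{\varepsilon}\to\frac{b_hZ}2. \tag{11}
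$$

Let $A$ be the set on which all $f_h$ and $r_h$, for $h\in F$, lie in $[1/2,2]$. Remove from $A$ a $Q$-null set carrying the singular parts. Put
$$
Y=\sum_{h\in F}\big(|f_h-1|+|\sqrt{r_h}-1|\big).
$$
Almost everywhere outside $A$, we have $Y\ge1/4$, and therefore $1+f_h+r_h\le CY^2$ for an absolute constant $C$. By (11), $Y^2/\varepsilon^2$ converges in $L^1(Q)$, and $Q(A^c)\to0$. It follows that
$$
\int_{A^c}(1+f_h+r_h)\,dQ=o(\varepsilon^2).
$$

Modify the kernel by replacing any output outside $A$ with a draw from $Q(\cdot\mid A)$. The output density becomes $\tilde f_h=(f_h+c_h)\mathbf 1_A$, where $c_h=o(\varepsilon^2)$ is a constant. Thus $\lambda_h=\tilde f_h/r_h\le5$ on $A$, and $\lambda_h=0$ elsewhere.

The factor $(\sqrt{r_h}+1)\mathbf 1_A$ is bounded and tends to $2$ in probability. By (11), $(r_h-1)\mathbf 1_A/\varepsilon\to b_hZ$ in $L^2(Q)$. Consequently,
$$
\int(\lambda_h-1)^2\,dq_{\varepsilon h}^{\otimes n}
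\le2\int_A(\tilde f_h-r_h)^2\,dQ+o(\varepsilon^2)
\le2b_h^2\omega_n\varepsilon^2+o(\varepsilon^2).
$$
On $[0,5]$ we have $\lambda^\alpha\le1+\alpha(\lambda-1)+C_\alpha(\lambda-1)^2$ for a constant $C_\alpha$. The linear term integrates to zero. It therefore suffices to take $n$ so large that $2C_\alpha h^2\omega_n/s^2<\delta$ for all $h\in F$. ∎

*Proof of Theorem 2.3.* Denote the function in the theorem by $G$. Fix a finite $F\subset\Theta$, $\alpha\ge2$ and $\delta>0$. Apply Lemma B.1 to each arm, with the corresponding coordinates of $F$ and a common $n$. Take $\varepsilon=(kn)^{-1/2}$ for a large integer $k$.

Because the normal sample mean is sufficient, one reward with law $\mathrm N(h_a,s_a^2)$ can be randomized into $k$ independent variables with law $\mathrm N(h_a,ks_a^2)$. This does not require knowledge of $h_a$. After multiplication by $\varepsilon$, these variables have law $\mathrm N(\varepsilon h_a,s_a^2/n)$. Applying the kernel to each one turns a single Gaussian reward into $kn=\varepsilon^{-2}$ synthetic rewards.

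Given a Gaussian budget $T$, run the original strategy on these rewards with budget $(T-K)\varepsilon^{-2}$. Generating them on demand takes at most $T$ Gaussian draws. The full synthetic table consists of $KkT$ independent blocks.

For $h\in F$ and large $k$, the best arm of $q_{\varepsilon h}$ is $a^*(h)$. Hölder's inequality and Lemma B.1 bound the error probability under $\nu^{h,s}$ by
$$
\mathbb P_{q_{\varepsilon h}}\big(\hat a_{(T-K)\varepsilon^{-2}}\ne a^*(h)\big)^{1-1/\alpha}\,e^{K\delta T/\alpha}.
$$
This Gaussian strategy therefore has exponent at least
$$
(1-1/\alpha)\,\varepsilon^{-2}\mathcal E(q_{\varepsilon h})-K\delta
$$
at every $h\in F$. Taking $\alpha$ large, $\delta$ small and then $k$ large makes this exceed any prescribed numbers $\gamma_h<G(h)$. Lemma A.2 completes the proof. ∎

## Appendix C: Proof of Lemma 3.2

Let $\pi$ attain $G(\cdot,s)$ in the Gaussian problem. By adding draws that it ignores, we may assume that it uses its whole budget. Put
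$$
E_a=\{\hat a_T\ne a,\ N_a\le c_0T\}.
$$
Fix $\mu\in\Theta$, and let $\mu'$ be obtained by adding a large number $x$ to $\mu_a$. Then arm $a$ is best under $\mu'$, with gap at least $x-2\|\mu\|$. Lemma A.1 with $\theta=1/2$, together with (B1), gives
$$
\liminf_{T\to\infty}-\frac1T\log\mathbb P_{\mu,s}(E_a)\ge\frac g2(x-2\|\mu\|)^2-\frac g4x^2 .
$$
Letting $x\to\infty$, we obtain
$$
-\frac1T\log\mathbb P_{\mu,s}(E_a)\to\infty\quad\text{for all }a\text{ and all }\mu\in\Theta. \tag{12}
$$

Write $m=\lceil\eta T\rceil$, and take $T$ so large that $(K+1)m\le c_0T$. Define $\pi_s$ by running $\pi$ and halting before any draw that would violate (1). If no such draw occurs, keep the recommendation of $\pi$.

Suppose that the run halts after $t<T$ draws. The counts at that time satisfy
$$
\sum_a\max\{N_a(t),m\}=T>t .
$$
Hence some arm $a$ has $N_a(t)<m$, and $T-t\le Km$. Let $\pi_s$ recommend such an arm.

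Had $\pi$ continued, it would have drawn this arm at most $m+Km\le c_0T$ times in total. So the two recommendations differ only on $\bigcup_aE_a$. By (12), $\pi_s$ also attains $G(\cdot,s)$. ∎

## Appendix D: Proof of Lemma 3.3

Fix $p\in\mathcal D$, with mean $\mu$ and standard deviation $\sigma$.

**Clipping is rare.** The variable $Z_j=[X]_{M_{j+1}}-[X]_{M_j}$ satisfies
$$
|Z_j|\le M_j,\qquad \mathbb EZ_j^2\le\rho_j,\qquad |\mathbb EZ_j|\le\rho_j/M_j\le t_j/2 .
$$
Bernstein's inequality with $y=t_j/2$ and $b=2M_j$ gives
$$
\mathbb P\big(|\bar X_{j+1}-\bar X_j|>t_j\big)\le2\exp\Big(-\frac{n\sqrt{\rho_j}}{8M_j^2}\Big). \tag{13}
$$

**Small deviations have the Gaussian exponent.** Fix $\delta\in(0,1/4)$. For $x>0$, let $J$ be the least index with $2t_J\le\delta x$. As $x\to0$, we have $J\to\infty$ and $2t_{J-1}>\delta x$.

The exponent in (13) is nonincreasing in $j$. For $j<J$, it is therefore at least
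$$
\frac{t_{J-1}^2}{8\sqrt{\rho_{J-1}}}\ge\frac{\delta^2x^2}{32\sqrt{\rho_{J-1}}}\ge\frac{x^2}{2\underline\sigma^2}
$$
once $x$ is small.

If no increment with $j<J$ is clipped, then
$$
|\hat\mu_n-\bar X_J|\le\sum_{j\ge J}t_j\le2t_J\le\delta x .
$$
Also, $|\mathbb E\bar X_J-\mu|\le\rho_J/M_J\le\delta x$. Clipping is 1-Lipschitz, so $[X]_{M_J}$ has variance at most $\sigma^2$. Hence
$$
\mathbb P\big(|\bar X_J-\mathbb E\bar X_J|\ge(1-2\delta)x\big)\le2\exp\Big(-\frac{n(1-2\delta)^2x^2}{2\sigma^2+4M_Jx/3}\Big).
$$
Here $M_Jx\le4\sqrt{\rho_{J-1}}/\delta\to0$ as $x\to0$. The index $J$ depends on neither $n$ nor $p$.

**Construction of $\phi$.** For $x\ge0$, define
$$
I_p(x)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_p(|\hat\mu_n-\mu(p)|\ge x),\qquad
\phi_0(x)=\min\Big\{x,\ \inf_{p\in\mathcal D}\sigma(p)\sqrt{2I_p(x)}\Big\}.
$$
The function $\phi_0$ is nondecreasing. Since $\delta$ was arbitrary, the bounds above show that $\phi_0(x)/x\to1$ as $x\downarrow0$. Set
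$$
\phi(x)=\inf_{y\ge0}\big\{\phi_0(y)+\max\{x-y,0\}\big\}\quad\text{for }x\ge0,
$$
and extend it as an odd function. It is nondecreasing and 1-Lipschitz, and $0\le\phi\le\phi_0$ on $[0,\infty)$. The infimum may be restricted to $y\le x$, so $\phi(x)/x\to1$.

**Proof of (3).** The variable $|\hat\mu_n-\mu|$ is bounded by $M_0+2t_0+\bar\sigma$. Cover its range by finitely many intervals $[x,x+\zeta)$. Since $I_p(x)\ge\phi(x)^2/(2\sigma^2)$, each interval contributes at most
$$
\exp\Big(n\,\frac{\phi(x+\zeta)^2-\phi(x)^2}{2\sigma^2}+o(n)\Big)\le e^{C\zeta n+o(n)}
$$
to the expectation. The constant $C$ does not depend on $\zeta\le1$. The expectation is at least one, so letting $\zeta\to0$ proves (3).

**Proof of (4).** Let $v=\mathbb EX^2$ and $A_j=n^{-1}\sum_l[X_l]_{M_j}^2$. Then $v-\rho_j\le\mathbb EA_j\le v$, and $A_j$ is nondecreasing in $j$.

Fix any $J$, and suppose that $|A_j-\mathbb EA_j|\le\rho_J$ for all $j\le J$. Then:

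- $A_J+\rho_J\le v+2\rho_J$;
- $A_j+\rho_j\ge v-\rho_J$ for $j\le J$;
- $A_j\ge A_J\ge v-2\rho_J$ for $j>J$.

Hoeffding's inequality therefore gives
$$
\mathbb P\big(|\hat v_n-v|>2\rho_J\big)\le2(J+1)\exp\big(-2n\rho_J^2/M_J^4\big).
$$
Moreover, $\hat\mu_n$ and $\mu$ are bounded uniformly in $p$, and $I_p(x)\ge\phi(x)^2/(2\bar\sigma^2)>0$ for $x>0$. Finally,
$$
|\hat\sigma_n-\sigma|^2\le|\hat v_n-v|+|\hat\mu_n^2-\mu^2| .
$$
Taking $J$ large and $x$ small in terms of $\kappa$ proves (4). ∎

## Appendix E: Proofs for Section 5

*Proof of Corollary 5.1.* For Gaussian rewards, sampling in the ratio $s_1:s_2$ and comparing sample means attains the stated benchmark. Corollary 4.2 gives attainability.

Any other attainable benchmark lies in $\mathcal G(s)$. Suppose that $\mu_1>\mu_2$. Apply (10) with both means moved to $(s_2\mu_1+s_1\mu_2)/(s_1+s_2)$, and with arm 2 raised by an arbitrarily small amount. Both divergences tend to $\Delta^2/(2(s_1+s_2)^2)$, which gives the bound. ∎

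*Proof of Corollary 5.2.* Uniform sampling has Gaussian exponent at least $\Delta^2/(4K\bar\sigma^2)$, so $R$ is bounded away from zero. By (6) and (B1), it is finite. Lemma A.2 shows that $R(s)H(\cdot,s)\in\mathcal G(s)$.

Let $\lambda=\max_as'_a/s_a$. Adding independent Gaussian noise and dividing by $\lambda$ turns $\nu^{\mu,s'}$ into $\nu^{\mu/\lambda,s}$. By (B3),
$$
R(s')\ge\lambda^{-2}R(s)\inf_\mu\frac{H(\mu,s)}{H(\mu,s')}.
$$
Together with the symmetric inequality, this shows that $R(s')/R(s)\to1$ uniformly as $\|s'-s\|\to0$. Hence $RH$ is a benchmark, and Corollary 4.2 applies.

If the infimum in the statement exceeded $R(s)$ at $s=\sigma(q)$, Theorem 2.3 would give $cH(\cdot,s)\in\mathcal G(s)$ for some $c>R(s)$. This contradicts the definition of $R$. ∎

*Proof of Corollary 5.3.* Each $G_w$ is a benchmark, so by Corollary 4.2 we may work with Gaussian rewards. Rounding sample sizes down does not affect exponents.

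For part 1, let $\omega=\inf_{a,s}w_a(s)$ and $\lambda\in(0,1)$. Draw each arm $(1-\lambda)w_aT$ times, and discard the arm with the smallest sample mean. Bring every other arm up to $(1+\lambda\omega)w_aT$ draws, which respects the budget. Recommend the remaining arm with the largest sample mean.

An error in the final comparison has exponent at least $(1+\lambda\omega)G_w$.

If the best arm is discarded, it has lost to two fixed competitors. Then two standard normal variables both exceed $\sqrt{2(1-\lambda)TG_w}$. Their correlation is at most some $\varrho<1$, uniformly in $s$, because the ratios $s_a^2/w_a$ are bounded above and below. A Gaussian tail bound for their sum gives an exponent of at least
$$
\frac{2(1-\lambda)}{1+\varrho}\,G_w .
$$
For small $\lambda$, both factors multiplying $G_w$ exceed one.

For part 2, a largest attainable benchmark $G$ would satisfy $G\ge G_w$ for every constant positive $w$. Fix $s$ and a Gaussian strategy attaining $G(\cdot,s)$. Let $\mu=(1,0,-x,\dots,-x)$ with $x>0$. Define $\mu'$ by moving the first two means as in the proof of Corollary 5.1.

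Under $\mu'$, arm 2 is recommended with probability tending to one. By (12), $N_3>c_0T$ with probability tending to one. Thus (10) gives
$$
G(\mu,s)\le\frac{1-c_0}{2(s_1+s_2)^2}\quad\text{for every }x .
$$
But $\sup_wG_w(\mu,s)\to1/(2(s_1+s_2)^2)$ as $x\to\infty$, a contradiction. ∎

*Proof of Corollary 5.4.* Use Algorithm 1 with any Gaussian strategy attaining $G$. Omit the pilot, take $\hat s=s$, and let $V_{a,i}$ be the ordinary block mean.

The variable $Z=\sqrt n(V_{a,i}-\mu_a)/s_a$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$. Integrating over a centered normal $\lambda$ with variance $b<1$ gives $\mathbb Ee^{bZ^2/2}\le(1-b)^{-1/2}$.

For fixed $\beta<1$, the exponential factor in Lemma 4.3 therefore has expectation $e^{O(B)}$. Hence $\mathcal E(\nu)\ge\beta G(\mu(\nu))$. Let $\beta\to1$. ∎

## Appendix F: Proof of Proposition 6.1

Let $p$ be the Laplace law with mean $0$ and variance $1$. For large $x$, put
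$$
p^x=\Big(1-\frac{80}{x^2}\Big)p+\frac{80}{x^2}\,p\big(\cdot\mid|X|>x\big).
$$
This law has mean zero, and its standard deviation $\sigma_x$ tends to $9$. Its density with respect to $p$ is bounded above and away from zero. Since $p(|X|>x)=e^{-\sqrt2x}$, convexity gives
$$
\mathrm{KL}(p^x,p)\le80\sqrt2/x\to0 .
$$
Write $p_t$ and $p^x_t$ for the exponential tilts with mean $t$.

Suppose that a strategy has the stated property. For small $u>0$, its error probability tends to zero at $(p^x_{-u},p)$, where arm 2 is best. Apply (10) with this instance as $\nu'$, and let $u\to0$ along a subsequence. We obtain $v_1,v_2\ge0$, depending on $x$, with $v_1+v_2\le1$ and, for all small $t>0$,
$$
\mathcal E(p^x_t,p)\le v_1\mathrm{KL}(p^x,p^x_t),\qquad
\mathcal E(p,p_{-t})\le\mathrm{KL}(p^x,p)+v_2\mathrm{KL}(p,p_{-t}).
$$
The range of $t$ in the second inequality does not depend on $x$.

As $t\to0$, we have $\mathrm{KL}(p^x,p^x_t)\sim t^2/(2\sigma_x^2)$. The first inequality and the assumed property at the tie $(p^x,p)$ therefore force
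$$
v_1\ge\Big(\frac{\sigma_x}{\sigma_x+1}\Big)^2 .
$$
The right side tends to $0.81$ as $x\to\infty$. Letting $x\to\infty$ in the second inequality, with $t$ fixed, gives
$$
\mathcal E(p,p_{-t})\le0.19\,\mathrm{KL}(p,p_{-t})=(0.095+o(1))\,t^2 .
$$
The assumed property at the tie $(p,p)$ requires at least $(0.125-o(1))\,t^2$. This is a contradiction. ∎
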